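\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Network Data Does a Test of\\ Heterogeneous Treatment Effects Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interference among similar units can look like treatment effect heterogeneity. We determine how much network data is needed to tell the two apart. There are $N$ units with bounded outcomes, well-spread $d$-dimensional covariates and known assignment probabilities. Average effects depend only on the covariates and a discrete exposure, and have integer smoothness $s>d/2$. Units are dependent along an unobserved graph of bounded degree, in which a fraction $O(r^\gamma)$ of units have a neighbor within covariate distance $r$. The researcher may learn the neighbors of $M$ units. Over this model, the minimax separation rate for testing whether effects vary with the covariates, or with the exposure, is
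\[
N^{-\frac{2s}{4s+d}}+\min\Big\{N^{-\frac{s}{2s+d-\gamma}},\ \big(N\sqrt M\big)^{-\frac{s}{2s+d-\gamma/2}}\Big\}.
\]
With no network data and unrestricted homophily, detecting heterogeneity is therefore as hard as estimating it. The known-network rate requires no network data if $\gamma\ge d/2$. Otherwise, surveying order $N^{2(d-\gamma)/(4s+d)}$ units, a vanishing fraction of the sample, is necessary and sufficient. Under a nondegeneracy condition, surveying a vanishing fraction also gives tests with exact asymptotic size on any bounded-degree graph. These tests extend to observational data with $s$-smooth nuisance functions when $s>3d/4$.

\medskip\noindent\textit{JEL Classification:} C12, C14, C21, C31.
\end{abstract}

\section{Introduction}

Whether a program should be targeted depends on whether its effects vary. When units interact, a conditional average treatment effect (CATE) can vary for two reasons: units have different covariates, and they have different exposures to the treatments of others. Owusu (2024) formulates one null hypothesis for each source of heterogeneous treatment effects (HTEs) and tests both with kernel statistics in a sample of small independent clusters. He stresses that links between units are often unavailable. His tests treat units as independent, on the ground that two dependent units seldom fall in the same kernel window. He closes by asking for tests in a single unclustered network, where his randomization methods cover experiments only.

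This raises a basic question. Can HTEs be detected efficiently without knowing who interacts with whom, and if not, how much of the network must be observed? The difficulty is homophily. If friends have similar covariates, spillovers add noise to the estimated effect within each narrow subgroup. The estimates then vary across subgroups more than independence would allow, which is just what an HTE test looks for.

We answer the question for bounded outcomes that are dependent along an unobserved graph, and for CATEs of integer smoothness $s>d/2$ in $d$ well-spread covariates. Homophily is measured by an exponent $\gamma\in[0,d]$: a fraction $O(r^\gamma)$ of units have a neighbor within covariate distance $r$. Network data is measured by the number $M$ of units whose neighbors are surveyed. Theorems \ref{upper} and \ref{lower} give the minimax separation rate for every $(\gamma,M)$ and for both hypotheses, with no logarithmic gap. They assume known assignment probabilities. The lower bound applies to each assignment mechanism that uses at most half of the dependence the model allows. For bounded degrees the result has three consequences.

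First, without network data there is a phase transition at half the covariate dimension, whatever the smoothness. If $\gamma\ge d/2$, the rate $N^{-2s/(4s+d)}$ of independent data is attainable. If $\gamma<d/2$, no test attains it. At $\gamma=0$ the best rate is $N^{-s/(2s+d)}$, the rate for estimating the whole CATE function. Hidden groups of two units are enough to cause this loss.

Second, a small survey removes the loss. When $\gamma<d/2$, it suffices to survey order $N^{2(d-\gamma)/(4s+d)}$ units at random. With one covariate and $s=2$ this is at most order $N^{2/9}$.

Third, no survey of smaller order suffices, even if respondents are chosen one at a time after all outcomes have been seen.

For $\gamma=0$ the rate is also sharp when the degree bound $D$ grows, with $N/D$ in place of $N$. On the practical side, Theorems \ref{clt} and \ref{obs} give studentized statistics with standard normal critical values on a single bounded-degree network, under a nondegeneracy condition. They cover experiments, and observational data with smooth nuisance functions when $s>3d/4$.

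The lower bound rests on an identity that may be useful elsewhere. There is a random matching for which correlation within matched pairs reproduces every joint moment of binary outcomes that a Gaussian random effect would produce. The same matching has an explicit posterior, so we can bound what each survey response reveals.

Section \ref{framework} sets out the model, the hypotheses and the statistics. Section \ref{results} states the results, and Section \ref{conclusion} concludes. The Appendix contains all proofs.

\subsection{Related Literature}

Nonparametric HTE tests for independent units include Crump et al.\ (2008), Chang et al.\ (2015) and Owusu (2026). The closest paper is Owusu (2024), whose hypotheses we adopt. Its revised version allows continuous exposures, and it retains independent clusters of bounded size, observed cluster labels and a bounded intensity of within-cluster pairs. Liu (2026) proves normal approximations for degenerate U-statistics under cross-sectional dependence and applies them to specification tests. These papers give sufficient conditions for particular tests. We ask what any test can achieve with a given amount of network data.

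S\"avje et al.\ (2021) estimate average effects under unknown interference, and our graph generalizes their interference dependence relation. Kandiros et al.\ (2026) and Karwa and Airoldi (2026) study minimax estimation in network experiments. Gao et al.\ (2026) show that exposure mappings cannot be tested without further restrictions. Work on incomplete networks includes Breza et al.\ (2020), Kojevnikov et al.\ (2021) and Sun and Zhang (2026). Li and Lunde (2026) obtain network-free inference when the sample is a vanishing fraction of the network. In our setting, discarding a growing share of the outcomes would slow the rate, so we keep all outcomes and subsample only the links. We know of no earlier characterization of the number of units whose links a test requires.

The rate $N^{-2s/(4s+d)}$ and its proof by random signs are due to Ingster; see Ingster and Suslina (2003). The estimation rate is from Stone (1982). The nearest precedent for our case $\gamma=M=0$ is Marteau and Sapatinas (2017). They find that detection in a sequence model has the estimation rate when the noise is restricted only through its moments. Their model has no graph, homophily or survey. The random matching in our lower bound is the measure of Shearer (1985); see also Scott and Sokal (2005). We analyze it with the recursion of Heilmann and Lieb (1972) and the classical link between matchings and Gaussian integrals (Godsil, 1981). What is new is their use to disguise interference as heterogeneity and to control adaptive surveys. Our central limit theorem uses the cumulant method of Janson (1988).

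\section{Framework}\label{framework}

\subsection{Setup}

Unit $i\in\{1,\dots,N\}$ has covariates $X_i\in[0,1]^d$, on which we condition throughout. Its record $O_i=(T_i,\Pi_i,Y_i)$ consists of a treatment $T_i\in\{0,1\}$, an observed exposure $\Pi_i\in\{\pi_1,\dots,\pi_K\}$ and an outcome $Y_i\in[-1,1]$. When no exposure is recorded, $K=1$. An unobserved, possibly random, state $\G$ determines an undirected graph $G$ on the units. We write $\Nb_i$ for the neighbors of $i$.

The following constants are fixed: $d$, $K$, an integer $s>d/2$, $\gamma\in[0,d]$, $R>0$ and $\kappa\ge2$. The degree bound $D\ge2$ may depend on $N$. Put
\[
C=N/D,\qquad h_0=C^{-2/(4s+d)}.
\]
With clusters of size $D$, $C$ is the number of clusters. All limits are taken as $C\to\infty$.

\begin{assum}[Local dependence]\label{dep}
Every unit has fewer than $D$ neighbors. Given $\G$, the records of any two disjoint sets of units with no edge between them are independent.
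\end{assum}

Under clustered interference, $G$ joins the members of each cluster. More generally, suppose each record is a function of a few independent treatments and shocks. Then $G$ may join the units that share one of these inputs. Spillovers, correlated shocks and dependent take-up are all unrestricted along edges.

\begin{assum}[Homophily]\label{hom}
For all $r\in[h_0,1]$,
\[
\E\,\#\{i:\ \|X_i-X_j\|_\infty\le r\text{ for some }j\in\Nb_i\}\le\kappa Nr^\gamma .
\]
\end{assum}

For $\gamma=0$ this is no restriction. With bounded degrees, $\gamma=d$ describes neighbors whose covariates have a bounded joint density. If neighbors are nearly identical in $k$ coordinates, such as location, and dispersed in the others, then $\gamma=d-k$.

\begin{assum}[Overlap and CATE]\label{cate}
The probabilities $q_i(t,\pi)=\Pr(T_i=t,\Pi_i=\pi\mid\G)$ are known constants, each at least $1/\kappa$. There are continuous functions $\tau(\cdot\,;\pi)$ of Sobolev norm $\|\tau(\cdot\,;\pi)\|_{W^{s,2}}\le R$ such that
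\[
\E[Y_i\mid T_i=1,\Pi_i=\pi,\G]-\E[Y_i\mid T_i=0,\Pi_i=\pi,\G]=\tau(X_i;\pi).
\]
\end{assum}

With a correct exposure mapping and unconfoundedness, $\tau$ is the CATE of Owusu (2024). With independent randomization and an exposure that excludes own treatment, it is the average direct effect given $\Pi_i=\pi$, even if the mapping is misspecified (cf.\ S\"avje, 2024). The assumption does require that network position modify the average effect only through $(X_i,\Pi_i)$. Section \ref{observational} treats unknown $q_i$.

For dyadic $h\in\{1,1/2,1/4,\dots\}$, divide $[0,1]^d$ into $J=h^{-d}$ cubes of side $h$, called cells.

\begin{assum}[Spread of covariates]\label{spread}
For every dyadic $h\ge h_0$, every cell $A$ and every polynomial $f$ of degree less than $s$,
\[
\kappa^{-1}N\int_Af^2\le\sum_{i:X_i\in A}f(X_i)^2\le\kappa N\int_Af^2 .
\]
\end{assum}

By the matrix Chernoff inequality (Tropp, 2012), this holds for large $\kappa$, with probability tending to one, if the covariates are drawn in independent clusters of size at most $D$ with marginal densities bounded above and away from zero.

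\subsection{The Testing Problem}

We measure heterogeneity by the unweighted population versions of the statistics in Owusu (2024):
\[
\Delta_\Pi=\sum_{k<l}\int|\tau(x;\pi_k)-\tau(x;\pi_l)|\,dx,\qquad
\Delta_X=\sum_k\iint|\tau(x;\pi_k)-\tau(x';\pi_k)|\,dx\,dx'.
\]
The hypotheses are $H_0^\Pi:\Delta_\Pi=0$, for $K\ge2$, and $H_0^X:\Delta_X=0$. Each result below holds for either one, and $\Delta$ denotes the relevant measure. For a given law of the assignments $(T_i,\Pi_i)_{i\le N}$, let $\mathcal P_0$ and $\mathcal P_1(\rho)$ be the models satisfying Assumptions \ref{dep}--\ref{cate} with $\Delta=0$ and with $\Delta\ge\rho$, respectively.

To \emph{survey} unit $i$ is to learn $\Nb_i$. Under clustered interference this means learning the members of its cluster. A \emph{test with budget $M$} observes all covariates and records, surveys at most $M$ units, and then decides. It may be randomized, and each choice of respondent may depend on everything observed so far.

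\subsection{Test Statistics}

Define the scores
\[
\psi_i(\pi)=Y_i\,1\{\Pi_i=\pi\}\Big(\frac{T_i}{q_i(1,\pi)}-\frac{1-T_i}{q_i(0,\pi)}\Big),
\]
which satisfy $\E[\psi_i(\pi)\mid\G]=\tau(X_i;\pi)$. Let $U_i\in\mathbb R^K$ have coordinates
\[
U_i(\pi)=\psi_i(\pi)-\frac1K\sum_k\psi_i(\pi_k)\ \text{ for }H_0^\Pi,\qquad
U_i(\pi)=\psi_i(\pi)-\frac1N\sum_j\psi_j(\pi)\ \text{ for }H_0^X .
\]
Fix a dyadic $h\ge h_0$. Let $P$ be the $N\times N$ projection matrix of a least squares fit, in each cell, on polynomials of degree less than $s$. Survey units $I_1,\dots,I_M$ drawn uniformly with replacement. Our statistic is
\begin{equation}\label{stat}
\hat T=\sum_{i\ne j}P_{ij}\ip{U_i}{U_j}-\frac NM\sum_{\ell=1}^MB_{I_\ell},\qquad B_i=\sum_{j\in\Nb_i}P_{ij}\ip{U_i}{U_j}.
\end{equation}
The first sum is a standard series statistic. The second estimates the part of it that comes from linked pairs, and is omitted when there is no survey.

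To studentize, let $w_{ij}=P_{ij}\ip{U_i}{U_j}\sum_{k,l}P_{kl}\ip{U_k}{U_l}$, where the sum is over $k\in\Nb_i\cup\{i\}$ and $l\in\Nb_j\cup\{j\}$ with $(k,l)\ne(i,j)$. This quantity is known once $i$ and $j$ are surveyed. Let $\hat v$ be the empirical variance of $B_{I_1},\dots,B_{I_M}$, and set
\begin{equation}\label{var}
\hat\sigma^2=2\sum_{i\ne j}P_{ij}^2\ip{U_i}{U_j}^2+\frac{2N^2}{M(M-1)}\sum_{\ell\ne\ell'}w_{I_\ell I_{\ell'}}+\frac{N^2}{M}\hat v,\qquad
\hat S=\frac{\hat T}{\sqrt{\max\{\hat\sigma^2,1\}}}.
\end{equation}
When $M=0$ we keep only the first term of $\hat\sigma^2$. Then $\hat S$ is the statistic one would use for independent units.

\section{Asymptotic Results}\label{results}

\subsection{The Minimax Separation Rate}

Define
\[
h_1=C^{-\frac1{2s+d-\gamma}},\qquad h_2=\big(C\sqrt M\big)^{-\frac1{2s+d-\gamma/2}},\qquad h_*=\max\{h_0,\min\{h_1,h_2\}\},
\]
with $h_2=\infty$ if $M=0$. The separation rate is
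\[
\rho_*=h_*^s\asymp C^{-\frac{2s}{4s+d}}+\min\Big\{C^{-\frac{s}{2s+d-\gamma}},\ \big(C\sqrt M\big)^{-\frac{s}{2s+d-\gamma/2}}\Big\}.
\]

\begin{theorem}[Upper bound]\label{upper}
Let Assumption \ref{spread} hold and let $\alpha\in(0,1)$. Take the dyadic $h\in[h_*,2h_*)$, and omit the survey if $Mh^\gamma<1$. There are constants $a$, $\overline a$ and $C_0$, not depending on $D$ or $M$, such that for $C\ge C_0$,
\[
\sup_{\mathcal P_0}\Pr\big(\hat T>aNh^{2s}\big)\le\alpha,\qquad
\sup_{\mathcal P_1(\overline a\rho_*)}\Pr\big(\hat T\le aNh^{2s}\big)\le\alpha .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Let Assumption \ref{spread} hold, and suppose that $D$ is bounded or $\gamma=0$. Fix any assignment law with $q_i(t,\pi)\ge1/\kappa$ under which the pairs $(T_i,\Pi_i)$ satisfy Assumptions \ref{dep} and \ref{hom} for a nonrandom graph $G_0$, with $D/2$ and $\kappa/2$ in place of $D$ and $\kappa$. For every $\alpha\in(0,1)$ there is $\underline a>0$ such that, for all large $C$, every $M$ and every test with budget $M$,
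\[
\sup_{\mathcal P_0}\Pr(\text{reject})+\sup_{\mathcal P_1(\underline a\rho_*)}\Pr(\text{accept})\ge1-\alpha .
\]
\end{theorem}

The condition on $G_0$ leaves room for links that the researcher does not already know. For independent treatments and $K=1$ it holds with $G_0$ empty, even when $D=2$.

\begin{cor}[The network data required]\label{budget}
Under the conditions of Theorem \ref{lower}, the minimax separation rate with a fully observed graph is $\rho_0=C^{-2s/(4s+d)}$. Let $M_*=C^{2(d-\gamma)/(4s+d)}$.
\begin{enumerate}
\item[(i)] The rate $\rho_0$ is attained with $M=0$ if $\gamma\ge d/2$, and with $M\ge M_*$ for every $\gamma$.
\item[(ii)] Let $\gamma<d/2$ and $M=o(M_*)$. Suppose a sequence of tests with budget $M$ has power tending to one uniformly on $\mathcal P_1(\rho)$ whenever $\rho/\rho_0\to\infty$. Then its size over $\mathcal P_0$ tends to one.
\end{enumerate}
\end{cor}

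Dependent units seldom share a window whenever $\gamma>0$. Part (ii) shows that this familiar argument for ignoring dependence is insufficient for rate-optimal testing. The required budget also jumps at the threshold. It is zero at $\gamma=d/2$, and of larger order than $C^{d/(4s+d)}$ for each smaller $\gamma$.

The next result drives Theorem \ref{lower}. A matching is a set of disjoint pairs. A query at a vertex reveals its partner, or that it has none.

\begin{prop}[Hidden pairs imitate a random effect]\label{mimic}
Let $0<p\le1/(8n)$, $\varepsilon\in(0,1]$ and $v=p\varepsilon$. There is a random matching $F$ on $\{1,\dots,n\}$ with $\Pr(F\supseteq F_0)=p^{|F_0|}$ for every matching $F_0$. Consider two joint laws of $F$ and signs $Z\in\{-1,1\}^n$.
\begin{itemize}
\item Under $\mathbb P_0$, given $F$, the signs have mean zero, each matched pair has correlation $\varepsilon$, and all pairs and unmatched signs are independent.
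\item Under $\mathbb P_1$, draw $\theta\sim N(0,v)$. Given $\theta$, the signs are independent with mean $\theta\,1\{|\theta|\le1\}$. The matching is independent of $(\theta,Z)$.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item[(i)] The two laws of $Z$ are within $\sqrt2\,e^{-1/(4v)}$ in total variation.
\item[(ii)] Given $Z$ and any earlier answers that are possible under $\mathbb P_0$, the laws of the answer to a new query satisfy $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le150\,np\,\varepsilon^2$.
\end{enumerate}
\end{prop}

\begin{remark}\label{spill}
Suppose $D$ is bounded and $\Pi_i$ does not depend on $T_i$. The null distribution in the proof of Theorem \ref{lower} can then be generated by spillovers alone. Each matched unit responds to its partner's treatment, and no unit's outcome depends on its own treatment under any assignment. Thus effects can appear heterogeneous when every direct effect is zero.
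\end{remark}

\subsection{Null Distribution and Power of the Studentized Statistics}

The threshold in Theorem \ref{upper} is conservative. We now show that $\hat S$ can be compared with normal critical values. From here on $D$ is bounded and $\G$ is nonrandom. For an array $u=(u_i)$, write $|u|^2=\sum_i|u_i|^2$. The noise level of $\hat T$ is
\[
\nu=D\Big(\sqrt J+J\min\big\{h^\gamma,\sqrt{h^\gamma/M}\big\}\Big).
\]

\begin{assum}[Nondegeneracy]\label{nondeg}
$\liminf J^{-1}\,\E|P(U-\E U)|^2>0$.
\end{assum}

This holds, for instance, if outcomes contain independent additive noise with variance bounded away from zero.

\begin{theorem}\label{clt}
Let $D$ be bounded, let $\G$ be nonrandom, let Assumptions \ref{dep}--\ref{nondeg} hold, and let $h_0\le h\to0$. Suppose that either
\begin{enumerate}
\item[(a)] $M/\sqrt J\to\infty$, with any $\gamma\ge0$; or
\item[(b)] $M=0$, $\gamma>d/2$, and the largest number of edges between two distinct cells is $o(Nh^d)$.
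\end{enumerate}
Then $\hat S\to N(0,1)$ in distribution under the null hypothesis. If instead $\Delta^2/(h^{2s}+\nu/N)\to\infty$, then $\hat S\to\infty$ in probability.
\end{theorem}

The theorem gives a simple rule: take $h\in[h_0,2h_0)$ and survey as many units as there are cells. The test that rejects when $\hat S>z_{1-\alpha}$ then has asymptotic size $\alpha$ with no restriction on homophily, and it is consistent whenever $\Delta/\rho_0\to\infty$. One survey serves both hypotheses. Applying the procedure of Holm (1979) to the two $p$-values, as Owusu (2024) recommends, controls the familywise error rate asymptotically.

\subsection{Observational Data}\label{observational}

Suppose now that $q_i(t,\pi)=q_{t\pi}(X_i)$ and $\E[Y_i\mid T_i=t,\Pi_i=\pi]=\mu_{t\pi}(X_i)$ for unknown functions. Write $1_{it\pi}=1\{T_i=t,\Pi_i=\pi\}$. In each cell, estimate $q_{t\pi}$ by regressing $1_{it\pi}$ on polynomials of degree less than $s$. Estimate $\mu_{t\pi}$ by regressing $Y_i$ on the same polynomials among units with $1_{it\pi}=1$. Replace $\psi_i(\pi)$ by the augmented score of Robins et al.\ (1994),
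\begin{equation}\label{aipw}
\hat\psi_i(\pi)=\sum_{t=0}^1(2t-1)\Big[\hat\mu_{t\pi}(X_i)+\frac{1_{it\pi}\,\{Y_i-\hat\mu_{t\pi}(X_i)\}}{\hat q_{t\pi}(X_i)}\Big].
\end{equation}

\begin{theorem}\label{obs}
Let $s>3d/4$ and $h\in[h_0,2h_0)$. Suppose $q_{t\pi}$ and $\mu_{t\pi}$ have uniformly bounded continuous derivatives up to order $s$. Let the conditions of Theorem \ref{clt} hold, except that the $q_i$ are unknown and Assumption \ref{nondeg} refers to the scores \eqref{aipw} at the true functions. Then both conclusions of Theorem \ref{clt} hold for $\hat S$ computed from $\hat\psi$.
\end{theorem}

No sample splitting is used. This matters because independent folds cannot be formed when the graph is unknown.

\section{Conclusion}\label{conclusion}

In the model studied here, homophily determines the network data that an HTE test needs. With bounded degrees, none is needed for the optimal rate when $\gamma\ge d/2$. Below that threshold, a survey of order $N^{2(d-\gamma)/(4s+d)}$ units is necessary and sufficient, and adaptive surveys do not improve on the rate of a random one.

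Several questions remain. We have not proved a matching lower bound when $D$ grows and $\gamma>0$, and the normal limits assume bounded $D$. We also take the smoothness as known, the survey answers as accurate, and units without a link as independent. Relaxing the last two conditions would show how much weak or unreported ties cost.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Brenner, S. and L. R. Scott (2008). \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer.

Breza, E., A. Chandrasekhar, T. McCormick and M. Pan (2020). Using aggregated relational data to feasibly identify network structure without network data. \emph{American Economic Review} 110.

Chang, M., S. Lee and Y.-J. Whang (2015). Nonparametric tests of conditional treatment effects with an application to single-sex schooling on academic achievements. \emph{Econometrics Journal} 18.

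Crump, R., V. J. Hotz, G. Imbens and O. Mitnik (2008). Nonparametric tests for treatment effect heterogeneity. \emph{Review of Economics and Statistics} 90.

Gao, C., C. Harshaw, F. S\"avje and Y. Wang (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Godsil, C. (1981). Hermite polynomials and a duality relation for matchings polynomials. \emph{Combinatorica} 1.

Heilmann, O. and E. Lieb (1972). Theory of monomer-dimer systems. \emph{Communications in Mathematical Physics} 25.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics} 6.

Ingster, Y. and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Annals of Probability} 16.

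Kandiros, V., C. Harshaw and F. S\"avje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and E. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222.

Leonov, V. and A. Shiryaev (1959). On a method of calculation of semi-invariants. \emph{Theory of Probability and Its Applications} 4.

Li, W. and R. Lunde (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

Liu, W. (2026). Normal approximation for U-statistics with cross-sectional dependence. \emph{Journal of Econometrics} 258.

Marteau, C. and T. Sapatinas (2017). Minimax signal detection under weak noise assumptions. \emph{Mathematical Methods of Statistics} 26.

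Owusu, J. (2024). A nonparametric test of heterogeneous treatment effects under interference. arXiv:2410.00733. Revised as ``Testing treatment effect heterogeneity under interference.''

Owusu, J. (2026). Asymptotic theory of integrated pairwise-difference functionals of kernel estimators, with applications to treatment effect heterogeneity. arXiv:2611.10383.

Robins, J., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89.

S\"avje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. \emph{Biometrika} 111.

S\"avje, F., P. Aronow and M. Hudgens (2021). Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics} 49.

Scott, A. and A. Sokal (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics} 118.

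Shearer, J. (1985). On a problem of Spencer. \emph{Combinatorica} 5.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10.

Sun, G. and W. Zhang (2026). Flexible imputation of incomplete network data. arXiv:2604.03171.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.

\endgroup

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

Throughout, $b=Nh^d=N/J$. The letter $c$ denotes a positive constant that may change from line to line. It depends only on the fixed constants, and on the bound on $D$ where one is assumed.

\section{Proof of Theorem \ref{upper}}

By Assumption \ref{spread}, each cell contains between $b/\kappa$ and $\kappa b$ units. The matrix $P$ vanishes across cells, has rank at most $cJ$ and fixes constants. Polynomials of degree less than $s$ satisfy $\sup_Af^2\le ch^{-d}\int_Af^2$. Hence $P_{ii}=\max_ff(X_i)^2/\sum_{X_j\in A}f(X_j)^2\le c/b$, and so $|P_{ij}|\le c/b$. Also $D/b\le(Ch_0^d)^{-1}\to0$.

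Let $P^\circ$ be $P$ with the diagonal and the entries of all linked pairs set to zero. Bounding row sums gives $\|P-P^\circ\|\le cD/b$. For arrays, write $u^\top Pu'=\sum_{i,j}P_{ij}\ip{u_i}{u'_j}$.

Let $g(x)\in\mathbb R^K$ have coordinates $\tau(x;\pi)-K^{-1}\sum_k\tau(x;\pi_k)$ for $H_0^\Pi$, and $\tau(x;\pi)-N^{-1}\sum_j\tau(X_j;\pi)$ for $H_0^X$. We also write $g$ for the array $g_i=g(X_i)$, which is zero under the null. Then
\[
U_i=g_i+\xi_i\ \text{ for }H_0^\Pi,\qquad U_i=g_i+\xi_i-\bar\xi\ \text{ for }H_0^X .
\]
Here $\xi_i$ is a bounded function of $O_i$ with mean zero given $\G$, and $\bar\xi$ is the average of the $\xi_i$. By Assumption \ref{dep}, the covariance matrix $\Sigma$ of $\xi$ given $\G$ has $\|\Sigma\|\le cD$.

\begin{lemma}\label{approx}
We have $|g-Pg|^2\le cNh^{2s}$ and $|g|^2\ge c^{-1}N\Delta^2-cNh^{2s}$.
\end{lemma}

\begin{proof}
Since $s>d/2$, on each cell $A$ there is a vector $f$ of polynomials of degree less than $s$ with $\sup_A|g-f|^2\le ch^{2s-d}\sum_{|\beta|=s}\int_A|\partial^\beta g|^2$ (the Bramble--Hilbert estimate; Brenner and Scott, 2008, Section 4.3). Summing over cells gives
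\[
\sum_i|g_i-f(X_i)|^2+N\int|g(x)-f(x)|^2dx\le cNh^{2s}.
\]
This proves the first claim. For the second, combine it with $\sum_i|f(X_i)|^2\ge\kappa^{-1}N\int|f(x)|^2dx$ and $\Delta^2\le c\int|g(x)|^2dx$.
\end{proof}

\begin{lemma}\label{cum}
Given $\G$, the variable $Q=\xi^\top P^\circ\xi$ has mean zero. For $k\ge2$, its $k$th cumulant is at most $c_kJD^k$ in absolute value.
\end{lemma}

\begin{proof}
The mean is zero because $P^\circ$ couples only independent records. Expand the cumulant by multilinearity, over coordinates and over indices $i_1,\dots,i_{2k}$. The weight $\prod_aP^\circ_{i_{2a-1}i_{2a}}$ has absolute value at most $(c/b)^k$. It vanishes unless each of the $k$ pairs of indices lies within a cell.

By the formula of Leonov and Shiryaev (1959), the joint cumulant of the $k$ products is a sum over those partitions of the $2k$ positions that connect the $k$ pairs. Each partition contributes the product of the joint cumulants of its parts. These are bounded. A part contributes zero if it is a singleton, or if its indices do not form a connected set in $G$. So only partitions with $t\le k$ parts matter.

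Order the parts so that each one after the first shares a pair with an earlier one. One index of the first part can be chosen in $N$ ways. In each later part, one index lies in a cell already determined and can be chosen in at most $\kappa b$ ways. The remaining $2k-t$ indices can be listed so that each equals or neighbors an earlier index. Each then has at most $2kD$ choices, and the number of possible listings depends only on $k$. The partition therefore contributes at most
\[
c_kNb^{t-1}D^{2k-t}b^{-k}=c_kJD^k(D/b)^{k-t}\le c_kJD^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The bounds up to \eqref{power} hold for any dyadic $h$ with $h_0\le h\to0$. Let $\tilde B_i$ be $B_i$ computed from $\tilde U=g+\xi$. Then
\begin{equation}\label{decomp}
\hat T=g^\top P^\circ g+2g^\top P^\circ\xi+Q+\mathcal E+\mathcal R,\qquad
\mathcal E=\sum_i\tilde B_i-\frac NM\sum_\ell\tilde B_{I_\ell},
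\end{equation}
where $\mathcal R$ is the effect of replacing $\tilde U$ by $U$. For $H_0^\Pi$, $\mathcal R=0$. For $H_0^X$, we have $U^\top PU=\tilde U^\top P\tilde U-N|\bar\xi|^2$, and the diagonal and survey terms change by at most $cJD|\bar\xi|$. Since $\E|\bar\xi|^2\le cD/N$,
\begin{equation}\label{rem}
\E|\mathcal R|\le cD+cD\sqrt J\sqrt{D/b}=o(D\sqrt J).
\end{equation}

Next, $|\tilde B_i|\le cD/b$, and $\tilde B_i=0$ unless $i$ has a neighbor in its own cell. Without a survey, Assumption \ref{hom} gives $\E|\mathcal E|\le cDJh^\gamma$. With a survey, $\mathcal E$ is centered given $\G$ and the records, and
\[
\E\mathcal E^2\le\frac NM\,\E\sum_i\tilde B_i^2\le cD^2J^2h^\gamma/M .
\]
The rule for omitting the survey selects the smaller bound. Together with Lemma \ref{cum}, this gives
\begin{equation}\label{noise}
\E|Q+\mathcal E+\mathcal R|\le c\nu .
\end{equation}

For large $C$, Lemma \ref{approx} gives $g^\top P^\circ g\ge|Pg|^2-(cD/b)|g|^2\ge|g|^2/2-cNh^{2s}$. Also $\E|g^\top P^\circ\xi|\le c\sqrt D\,|g|$ and $D\le\nu$. By Markov's inequality, with probability at least $1-\alpha$,
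\begin{equation}\label{power}
\hat T\ge|g|^2/4-c_\alpha(Nh^{2s}+\nu).
\end{equation}
Finally, for $h\ge h_*$,
\begin{equation}\label{balance}
\frac{\nu}{Nh^{2s}}=\Big(\frac{h_0}h\Big)^{2s+d/2}+\min\Big\{\Big(\frac{h_1}h\Big)^{2s+d-\gamma},\Big(\frac{h_2}h\Big)^{2s+d-\gamma/2}\Big\}\le2 .
\end{equation}
Under the null, \eqref{noise} and Markov's inequality give the first claim for large $a$. Then \eqref{power} and Lemma \ref{approx} give the second for large $\overline a$.
\end{proof}

\section{Proofs of Proposition \ref{mimic}, Theorem \ref{lower} and Corollary \ref{budget}}

For $W\subseteq V=\{1,\dots,n\}$ and real weights $a=(a_{ij})$ on pairs, define
\[
\Xi_a(W)=\sum_{F\text{ matching in }W}\ \prod_{ij\in F}a_{ij},\qquad r_a(W,i)=\frac{\Xi_a(W-i)}{\Xi_a(W)} .
\]
The empty matching contributes one.

\begin{lemma}\label{ratio}
Suppose $np\le1/8$ and $|a_{ij}|,|a'_{ij}|\le p$ for all pairs. Then $\Xi_a(W)>0$ and $6/7\le r_a(W,i)\le6/5$. If also $|a_{ij}-a'_{ij}|\le p\varepsilon$ for all pairs, then $|r_a(W,i)-r_{a'}(W,i)|\le\varepsilon$.
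\end{lemma}

\begin{proof}
We use induction on $|W|$. Splitting the sum according to the partner of $i$ gives
\[
\frac{\Xi_a(W)}{\Xi_a(W-i)}=1+\sum_{j\in W-i}a_{ij}\,r_a(W-i,j).
\]
The last sum has absolute value at most $(1/8)(6/5)<1/6$, which gives positivity and the bounds on $r_a$. Subtracting the identities for $a$ and $a'$ gives
\[
|r_a(W,i)-r_{a'}(W,i)|\le(6/5)^2\,np\,(6\varepsilon/5+\varepsilon)\le\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{mimic}]
Write $V_F$ for the set of vertices that $F$ leaves unmatched. Give $F$ the mass $p^{|F|}\,\Xi_{-p}(V_F)$, which is positive by Lemma \ref{ratio}. For any matching $F_0$,
\[
\sum_{F\supseteq F_0}p^{|F|}\,\Xi_{-p}(V_F)=\sum_{F'\supseteq F_0}p^{|F'|}\sum_{F_0\subseteq F\subseteq F'}(-1)^{|F'\setminus F|}=p^{|F_0|}.
\]
Taking $F_0$ empty shows that the masses sum to one, so this is the required law. For any numbers $\omega_{ij}$, write $\omega_{ij}=1+(\omega_{ij}-1)$ and expand the product to obtain
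\begin{equation}\label{gen}
\E\Big[1\{F\supseteq F_0\}\prod_{ij\in F\setminus F_0}\omega_{ij}\Big]=p^{|F_0|}\,\Xi_{p(\omega-1)}(V_{F_0}).
\end{equation}

\emph{Part (i).} We have $\mathbb P_0(Z=z\mid F)=2^{-n}\prod_{ij\in F}(1+\varepsilon z_iz_j)$. For $\theta\sim N(0,v)$, the moment $\E\theta^k$ equals $v^{k/2}$ times the number of perfect matchings of $k$ points. Hence \eqref{gen} gives the exact identity
\begin{equation}\label{wick}
\mathbb P_0(Z=z)=2^{-n}\sum_F\prod_{ij\in F}vz_iz_j=\E\prod_{i=1}^n\frac{1+\theta z_i}2 .
\end{equation}
The probability $\mathbb P_1(Z=z)$ is the same expression with $\theta$ replaced by zero on $\{|\theta|>1\}$. On that event $(|1+\theta|+|1-\theta|)/2=|\theta|$. The total variation distance is therefore at most $\E[|\theta|^n1\{|\theta|>1\}]$. On the same event, $|\theta|^n\le e^{n(\theta^2-1)/2}\le e^{(\theta^2-1)/(4v)}$, because $v\le1/(8n)$. The claim follows from $\E e^{\theta^2/(4v)}=\sqrt2$.

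\emph{Part (ii).} The earlier answers state that $F\supseteq F_0$ and that a set $S\subseteq W=V_{F_0}$ is unmatched. Apply \eqref{gen} with $\omega_{ij}=0$ for pairs that meet $S$, and $\omega_{ij}=1+\varepsilon z_iz_j$ otherwise. This gives
\[
\mathbb P_0(Z=z,\ F\supseteq F_0,\ S\text{ unmatched})=2^{-n}\,\Xi_a(W)\prod_{ij\in F_0}p(1+\varepsilon z_iz_j),
\]
where $a_{ij}=-p$ for pairs that meet $S$, and $a_{ij}=p\varepsilon z_iz_j$ otherwise. A query outside $W\setminus S$ has a known answer. For a query at $i\in W\setminus S$, the conditional probability that the partner is $j\in W\setminus S$, $j\ne i$, equals
\[
u_j=p(1+\varepsilon z_iz_j)\,r_a(W,i)\,r_a(W-i,j).
\]
Under $\mathbb P_1$ the matching is independent of $Z$. The corresponding probability $u'_j$ is thus given by the same formula with $\varepsilon=0$. By Lemma \ref{ratio},
\[
|u_j/u'_j-1|\le(1+\varepsilon)(1+7\varepsilon/6)^2-1\le9\varepsilon,\qquad u':=\sum_ju'_j\le1.44\,np\le0.18 .
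\]
The two probabilities of the answer ``unmatched'' then differ by at most $9\varepsilon u'$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is at most
\[
81\varepsilon^2u'+\frac{81\varepsilon^2u'^2}{1-u'}=\frac{81\varepsilon^2u'}{1-u'}\le150\,np\,\varepsilon^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: a family of models.} Take the dyadic $h\in[h_*,2h_*)$. Set $m=1$ if $D$ is bounded. Otherwise $\gamma=0$, and we set $m=\max\{1,\lfloor D/4\rfloor\}$. Divide the units of each cell into blocks of size $m$, with at most one smaller block. Let $n$ be the largest number of blocks in a cell, so that $n\asymp Ch^d$.

Let $\G=F$ be a matching of blocks within cells, and give each block a sign $Z$. Both are drawn independently of the assignments. Form $G$ from $G_0$ by joining all units that lie in one block or in two matched blocks. This adds at most $2m-1\le D/2$ neighbors to each unit.

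Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$, $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_h$ be the function equal to a translated and dilated copy of $\varphi$ on each cell, and put $\varphi_i=\varphi_h(X_i)1\{\Pi_i=\pi_1\}$. Given the assignments and signs, draw independent outcomes $Y_i\in\{-1,1\}$ with mean
\[
(2T_i-1)\,\varphi_i\,Z_{\mathrm{block}(i)} .
\]
Assumption \ref{dep} holds if, given $F$, the signs are independent apart from matched pairs. Suppose the signs in cell $A$ have mean $\theta_A$ given $F$. Then $\tau(\cdot\,;\pi_1)=2\theta_A\varphi_h$ on $A$, and the other CATEs vanish. Since $\iint|f(x)-f(x')|\ge\int|f|$ when $\int f=0$, for either hypothesis
\begin{equation}\label{norms}
\|\tau(\cdot\,;\pi_1)\|_{W^{s,2}}^2\le\frac{c\,h^{-2s}}J\sum_A\theta_A^2,\qquad\Delta\ge\frac1{cJ}\sum_A|\theta_A| .
\end{equation}

We may reveal $Z$ to the researcher. Given $(Z,F)$, the records have a law that depends only on $Z$ and is the same in all these models. Surveying a unit reveals no more than a query of $F$ at its block. It therefore suffices to compare the laws of $Z$ and the answers to $M$ adaptive queries. Let $u\in(0,1/8]$ be a small constant.

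\emph{Step 2: the case $h_*=h_0$.} Let $F$ be empty, so that queries are uninformative. Under the null the signs are independent and fair. Under the alternative they are independent given the means $\theta_A=\pm uh^s$, which have independent fair signs. For small $u$, \eqref{norms} places every such model in $\mathcal P_1(u\rho_*/c)$. Let $n_A$ be the number of blocks in $A$, and let $\theta'_A$ be an independent copy of $\theta_A$. The divergence of the mixture from the null satisfies
\[
1+\chi^2=\prod_A\E(1+\theta_A\theta'_A)^{n_A}\le\cosh(nu^2h^{2s})^J\le\exp(cu^4C^2h^{4s+d})\le e^{cu^4}.
\]
For small $u$ the total variation distance is below $\alpha$, which proves the claim in this case.

\emph{Step 3: the case $h_*=\min\{h_1,h_2\}$.} Apply Proposition \ref{mimic} independently to the blocks of each cell, with
\[
p=uh^\gamma/n,\qquad\varepsilon=\min\{1,(Mh^\gamma)^{-1/2}\}.
\]
In this case the minimum in \eqref{balance} is bounded away from zero, so $v=p\varepsilon\asymp uh^{2s}$.

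We check Assumption \ref{hom}. It is vacuous if $\gamma=0$. Otherwise $m=1$. For $r\ge h_0$, Assumption \ref{spread} allows at most $cNr^d$ units within distance $r$ of $X_i$. The probability that $i$ is matched to one of them is at most
\[
p\min\{n,cNr^d\}\le cuh^\gamma\min\{1,(r/h)^d\}\le cur^\gamma .
\]
For small $u$ this is at most $\kappa r^\gamma/2$, the allowance that $G_0$ leaves.

Thus $\mathbb P_0$ yields a model in $\mathcal P_0$ with $\tau\equiv0$. The law $\mathbb P_1$ yields a mixture of models indexed by the truncated Gaussian means $\theta_A$. Since $J\to\infty$ and $v\to0$, with probability tending to one $J^{-1}\sum\theta_A^2\le2v$ and $J^{-1}\sum|\theta_A|\ge\sqrt v/2$. By \eqref{norms}, for small $u$ the mixture puts mass $1-o(1)$ on $\mathcal P_1(\sqrt u\rho_*/c)$.

By Proposition \ref{mimic}(i), the laws of $Z$ differ by at most $\sqrt2Je^{-1/(4v)}$ in total variation. This tends to zero because $J\le C$, while $1/v\ge8n$ grows at least as a power of $C$. Now condition on $Z$, the records and the researcher's randomization. The matchings of different cells are independent, and they remain so after each answer. By Proposition \ref{mimic}(ii) and the chain rule, the divergence between the laws of all $M$ answers is at most $150Muh^\gamma\varepsilon^2\le150u$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1-\sqrt{75u}-o(1)$. A small $u$ completes the proof.
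\end{proof}

To verify Remark \ref{spill}, let $m=1$ and give each matched pair $\{i,j\}$ an independent fair sign $\eta$. Draw outcomes in $\{-1,1\}$ independently, with means $\sqrt\varepsilon\,\eta\,\varphi_i(2T_j-1)$ for $i$ and $\sqrt\varepsilon\,\eta\,\varphi_j(2T_i-1)$ for $j$. Unmatched units have mean zero. No outcome depends on own treatment. Given $F$ and the assignments, each pair has means zero and covariance $\varepsilon\varphi_i\varphi_j(2T_i-1)(2T_j-1)$. These moments determine the law of two signs, and they agree with those under $\mathbb P_0$.

\begin{proof}[Proof of Corollary \ref{budget}]
We have $h_1\le h_0$ if and only if $\gamma\ge d/2$, and $(h_2/h_0)^{2s+d-\gamma/2}=\sqrt{M_*/M}$. Since a budget of $N\ge M_*$ reveals the whole graph, the first claim and part (i) follow from Theorems \ref{upper} and \ref{lower}. In part (ii), $\rho_*/\rho_0\to\infty$. The power on $\mathcal P_1(\underline a\rho_*)$ then tends to one for every $\underline a>0$. Theorem \ref{lower} shows that the size is at least $1-\alpha-o(1)$ for every $\alpha$.
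\end{proof}

\section{Proofs of Theorems \ref{clt} and \ref{obs}}

\begin{proof}[Proof of Theorem \ref{clt}]
Steps 1--4 concern the null. There, \eqref{decomp} and \eqref{rem} give $\hat T=Q+\mathcal E+o_p(\sqrt J)$. Note that $b\to\infty$ and $N/b^2=J/b=o(J)$.

\emph{Step 1: the quadratic form.} Let $\Sigma_{ik}=\E\xi_i\xi_k^\top$, let $P$ act on each of the $K$ coordinates, and put
\[
V_1=2\sum_{i,j,k,l}P_{ij}P_{kl}\operatorname{tr}(\Sigma_{ik}\Sigma_{jl}^\top)=2\operatorname{tr}\{(P\Sigma P)^2\}.
\]
The variance of $Q$ is this sum with $P^\circ$ in place of $P$, plus fourth cumulants. Both changes involve only quadruples that are connected in $G$. There are $O(N)$ of them, each of weight $O(b^{-2})$, so $\operatorname{Var}Q=V_1+o(J)$. By Assumption \ref{nondeg}, $\operatorname{tr}(P\Sigma P)=\E|P\xi|^2$ is at least of order $J$. The matrix $P\Sigma P$ has bounded norm and rank $O(J)$, so the Cauchy--Schwarz inequality gives $V_1\asymp J$. By Lemma \ref{cum}, all cumulants of $Q/\sqrt{V_1}$ of order three or more tend to zero. Hence $Q/\sqrt{V_1}\to N(0,1)$.

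\emph{Step 2: the variance estimator with a known graph.} Let
\[
\tilde V_1=2\sum_{i\ne j}P_{ij}^2\ip{U_i}{U_j}^2+2\sum_{i,j}w_{ij}.
\]
Adding the terms $i=j$ to the first sum and replacing $U$ by $\xi$ changes it by $O(J/b)+O(J|\bar\xi|)=o_p(J)$. The result is
\[
2\sum_{i,j}\ \sum_{k\in\Nb_i\cup\{i\}}\ \sum_{l\in\Nb_j\cup\{j\}}P_{ij}P_{kl}\ip{\xi_i}{\xi_j}\ip{\xi_k}{\xi_l}.
\]
This sum has $O(Nb)$ nonzero terms, each of size $O(b^{-2})$ and dependent on $O(b)$ others. Its variance is thus $O(N/b^2)$. In all but $O(N)$ terms, $(\xi_i,\xi_k)$ is independent of $(\xi_j,\xi_l)$, so its mean is $V_1+O(N/b^2)$. Therefore $\tilde V_1=V_1+o_p(J)$.

\emph{Step 3: case (a).} Given the records, the second term of \eqref{var} is a U-statistic with mean $2\sum_{i,j}w_{ij}$. Its kernel is $O(J^2)$ and vanishes unless the two respondents share a cell. That event has probability $O(1/J)$ given either respondent. The conditional variance is therefore $O(J^2/M+J^3/M^2)=o(J^2)$. The first two terms of \eqref{var} thus sum to $V_1+o_p(J)$.

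Put $y_i=b\tilde B_i$, with average $\bar y$ and variance $\varsigma^2=N^{-1}\sum_i(y_i-\bar y)^2$. Then
\[
\mathcal E=-\frac JM\sum_\ell(y_{I_\ell}-\bar y).
\]
The $y_i$ are bounded and each is dependent on $O(1)$ others, so $\varsigma^2=\E\varsigma^2+O_p(N^{-1/2})$. Let $V_2=J^2\,\E\varsigma^2/M$ and $\sigma^2=V_1+V_2$. Since $J/M=o(\sqrt J)$ and $J\le N$, the conditional variance of $\mathcal E$ is $J^2\varsigma^2/M=V_2+o_p(J)$. Given the records, the summands of $\mathcal E/\sigma$ are independent, centered and uniformly $o(1)$. Consequently
\[
\E[e^{it\mathcal E/\sigma}\mid\text{records}]=e^{-t^2V_2/(2\sigma^2)}+o_p(1).
\]
As $Q$ is a function of the records, Step 1 gives $\E e^{it(Q+\mathcal E)/\sigma}\to e^{-t^2/2}$.

It remains to treat the third term of \eqref{var}. Because the $y_i$ are bounded, their fourth central moment is $O(\varsigma^2)$. Because $|bB_i-y_i|\le c|\bar\xi|$, it follows that $b^2\hat v=\varsigma^2+O_p(\varsigma/\sqrt M+N^{-1/2})$. Multiplying by $J^2/M$ gives
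\[
N^2\hat v/M=V_2+O_p(\sigma J/M)+o_p(J)=V_2+o_p(\sigma^2).
\]
Hence $\hat\sigma^2/\sigma^2\to1$ in probability, and $\hat S\to N(0,1)$.

\emph{Step 4: case (b).} Here $|\mathcal E|\le cJh^\gamma=o(\sqrt J)$. Let $e(A,A')$ count the ordered pairs of neighbors with the first in $A$ and the second in $A'$. Separate the terms of $w_{ij}$ with $k\ne i$ and $l\ne j$ from the rest. This gives
\[
\sum_{i,j}|w_{ij}|\le\frac c{b^2}\Big(\sum_{A,A'}e(A,A')^2+b\sum_Ae(A,A)\Big).
\]
We have $\sum_{A,A'}e(A,A')=O(N)$, and $e(A,A')=o(b)$ uniformly for $A\ne A'$. Also $e(A,A)\le cb$ and $\sum_Ae(A,A)\le cNh^\gamma$. The right side is therefore $o(N/b)=o(J)$. By Step 2, $\hat\sigma^2=V_1+o_p(J)$, and Step 1 gives the claim.

\emph{Step 5: power.} The bound \eqref{noise} holds in both cases. Indeed, if $Mh^\gamma<1$ in case (a), the survey error is at most of order $J/M=o(\sqrt J)$. The first two terms of \eqref{var} have expected absolute value $O(J)$, and the third has mean $O(J^2h^\gamma/M)$. So $\hat\sigma^2=O_p(\nu^2)$. By \eqref{power} and Lemma \ref{approx}, $\hat T/\nu\to\infty$ in probability.
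\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
At the true functions, the scores \eqref{aipw} are bounded functions of $O_i$ with mean $\tau(X_i;\pi)$. The proof of Theorem \ref{clt} applies to them unchanged, so we need only bound the effect of estimation. Let $\delta=h^s+\sqrt{(\log N)/b}$. Since $J\asymp N^{2d/(4s+d)}$, $h^{2s}\asymp\sqrt J/N$ and $s>3d/4$,
\begin{equation}\label{delta}
\delta\sqrt J+\delta^2\sqrt N\to0 .
\end{equation}

Fix $(t,\pi)$ and drop these subscripts. Let $\mu^\circ$ and $q^\circ$ be the cellwise Taylor polynomials of degree $s-1$, which have uniform error $O(h^s)$. Color $G$ with $D$ colors, so that records of one color are independent. Write each regression in a polynomial basis rescaled to its cell. By Hoeffding's inequality within each color and a union bound, all Gram matrices and cross moments, divided by $b$, are within $O_p(\sqrt{(\log N)/b})$ of their means. The mean Gram matrices are uniformly positive definite, by overlap and Assumption \ref{spread}. The mean cross moments of the residuals from $\mu^\circ$ and $q^\circ$ are $O(h^s)$. Hence $\|\hat\mu-\mu^\circ\|_\infty+\|\hat q-q^\circ\|_\infty=O_p(\delta)$.

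The error in the bracket of \eqref{aipw} is, uniformly in $i$,
\[
e_i=(\hat\mu-\mu)(X_i)\,\zeta_i+(\hat q-q)(X_i)\,\zeta'_i+O_p(\delta^2),
\]
where $\zeta_i=1-1_i/q(X_i)$ and $\zeta'_i=-1_i\{Y_i-\mu(X_i)\}/q(X_i)^2$ are bounded and centered. Let $P'$ be the projection on cellwise polynomials of degree less than $2s$. Let $f=\hat\mu-\mu^\circ$, and take products of arrays entrywise. For a unit vector $z$ in the range of $P$, the product $zf$ lies in the range of $P'$. Thus, however $f$ depends on the data,
\[
|P(f\zeta)|=\sup_z\,(zf)^\top P'\zeta\le\|f\|_\infty|P'\zeta|=O_p(\delta\sqrt J),
\]
because $\E|P'\zeta|^2\le c\operatorname{rank}P'$. The multiplier $\mu^\circ-\mu$ is nonrandom, so $\E|P\{(\mu^\circ-\mu)\zeta\}|^2\le ch^{2s}J$. The term in $\zeta'$ is handled in the same way, and the remainder has norm $O_p(\delta^2\sqrt N)$. By \eqref{delta},
\[
|Pe|=o_p(1),\qquad\max_i|e_i|=O_p(\delta).
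\]
Both bounds persist after summing over $t$ and centering to form $U$, since $\sqrt N|\bar e|\le|Pe|$.

Now let $e$ denote the resulting error in $U$. We have $|PU|\le|g|+O_p(\sqrt J)$. The statistic $\hat T$ therefore changes by at most
\[
2|Pe|\,|PU|+|Pe|^2+cJ\max_i|e_i|=o_p(\sqrt J+|g|).
\]
The first two terms of $\hat\sigma^2$ change by $O_p(J\delta)=o_p(J)$. The square root of the third changes by $O_p(J\delta/\sqrt M)=o_p(\sqrt J)$. Under the null these changes do not affect the limit of $\hat S$. Under the alternative they are dominated by the term $|g|^2/4$ in \eqref{power}.
\end{proof}

\end{document}
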